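# Adversarial Consistency Distillation Can Amplify Teacher Error: A Tight Square-Root Law on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency Models (CMs) inherit the errors of the numerical teacher from which they are distilled. Wang et al. (2025) proposed to counter these errors by Adversarial Training (AT), and bounded the student's Wasserstein error by its adversarial loss. We ask how far this bound can be improved, for the population loss with exact inner maximization over all continuous models. Consider $T$ steps, adversarial radius $\eta$, a teacher with uniform error at most $\epsilon\le\eta/2$ per step, and non-isotropic Gaussian data with largest variance one. When $T$ is large and $T\eta\sqrt{\log(\eta/\epsilon)}$ is small, we prove that near-minimizers of the adversarial loss have worst-case error $\Theta(T\sqrt{\epsilon\eta})$. The existing bound is at least $T\eta/3$, while distillation without AT has error at most $T\epsilon$. The bound can therefore be improved to the geometric mean of these two rates and no further. The hard teacher errs by a single travelling sine wave. For the same data, the lower bound also holds at the fixed point of stop-gradient training, with no restriction on $T\eta$. Averaging over a perturbation and its negative removes the amplification at that fixed point.

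## 1 Introduction

Diffusion models (Ho et al., 2020; Song et al., 2021) generate data through many denoising steps. Consistency Models (CMs) (Song et al., 2023) compress these steps into one by training a student to be constant along the trajectories of a teacher. The teacher combines an estimated score with a numerical solver, so each of its steps lands slightly away from the correct point.

Recently, Wang et al. (2025) proposed to treat this mismatch by Adversarial Training (AT). The student is trained against the worst perturbation of the teacher's output in a ball of radius $\eta$. If the ball contains the correct point, the adversarial loss $\mathcal L$ dominates the loss of an exact teacher. This gives a Wasserstein error of at most $\sqrt{T\mathcal L}$ after $T$ steps.

However, this guarantee does not say whether AT helps. The adversarial loss cannot reach zero, and the teacher's actual error $\epsilon$ does not appear explicitly in the bound. One might hope that a sharper analysis would show AT to be at least as accurate as ordinary distillation. We show that this fails in the worst case, already for Gaussian data.

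All our results concern the population problem, with exact inner maximization and arbitrary continuous models. The Gaussian data are non-isotropic with largest variance one, and the noise schedule satisfies a mild condition (Assumption 1). On such data, ordinary distillation has error at most $T\epsilon$. Our contributions are as follows.

- For Gaussian data, $\epsilon\le\eta/2$ and small $T\eta\sqrt{\log(\eta/\epsilon)}$, we improve the guarantee for near-minimizers of $\mathcal L$ from order $T\eta$ to $O(T\sqrt{\epsilon\eta})$. For smooth non-Gaussian data with a regular principal direction and small $T\eta$, this holds up to terms of higher order in $\eta$.
- In the same Gaussian regime and for large $T$, we prove a matching lower bound. One smooth teacher forces error $\Omega(T\sqrt{\epsilon\eta})$ on *every* near-minimizer. Thus AT multiplies the worst-case error by a factor of order $\sqrt{\eta/\epsilon}$.
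- For Gaussian data, large $T$ and all $\epsilon\le\eta$, we prove the same lower bound for the stop-gradient fixed point. A symmetrized adversary brings the error of that fixed point back to $T\epsilon$.

## 2 Related Work

**Error Bounds for Consistency Distillation.** Song et al. (2023) show that a Lipschitz student with zero loss accumulates the local solver errors linearly. Later analyses include score error, training error, finite samples and multistep sampling (Lyu et al., 2023; Dou et al., 2024; Spagnoletti et al., 2026). These works do not treat worst-case input perturbations. To our knowledge, Theorem 3 of Wang et al. (2025) is the only guarantee for the adversarial objective, and no lower bound for it was known.

**Robustness of Denoisers.** Ning et al. (2023) add random input perturbations to reduce exposure bias. Krainovic et al. (2023) find the worst-case optimal linear denoiser for a subspace model. Luo et al. (2026) give minimax rates for score estimation under a shift of the data distribution. Our question is different: it concerns how a worst-case loss propagates a teacher's error through many steps.

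**Chebyshev Centers.** The center of the smallest ball containing a set is only $1/2$-Hölder continuous in the set (Szeptycki & Van Vleck, 1982). Sheffield & Smart (2012) turn this effect into an "amplifier gadget" for vector-valued Lipschitz extensions on specially built graphs. These are the closest precedents for our square root, and we also borrow the notion of a principal direction field from the latter paper. For scalar functions, iterating the center is the tug-of-war recursion of Peres et al. (2009). What we add is that a smooth teacher triggers the effect on Euclidean balls, that it accumulates linearly in $T$, and that it determines the error of global minimizers of the expected loss.

## 3 Preliminary

**Consistency Models.** Let $x_0\sim q$ on $\mathbb R^d$. Let $q_t$ be the law of $x_t=\sqrt{\bar\alpha_t}x_0+\sqrt{1-\bar\alpha_t}z$, where $z\sim\mathcal N(0,I)$ is independent of $x_0$ and $1=\bar\alpha_0>\dots>\bar\alpha_T>0$. The probability flow ODE defines a map $\Phi_t$ carrying $q_{t+1}$ to $q_t$. The true consistency functions are $f_0^*=\mathrm{id}$ and $f_{t+1}^*=f_t^*\circ\Phi_t$.

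A *teacher* is a sequence of continuous maps $\hat\Phi_t$. It is *$\epsilon$-accurate* if $\|\hat\Phi_t(x)-\Phi_t(x)\|\le\epsilon$ for all $t$ and $x$. A *model* $f$ is a sequence of continuous maps $f_0=\mathrm{id},f_1,\dots,f_T$ of $\mathbb R^d$. Its error $\mathrm{Err}(f)$ is the Wasserstein 1-distance between the laws of $f_T(x_T)$ and $x_0$. Ordinary distillation attains zero loss at $f_{t+1}=f_t\circ\hat\Phi_t$.

**Adversarial Distillation.** With squared Euclidean distance, the objective of Wang et al. (2025) is

$$
\mathcal L(f)=\sum_{t=0}^{T-1}\mathbb E_{x\sim q_{t+1}}\max_{\|\delta\|\le\eta}\big\|f_t(\hat\Phi_t(x)+\delta)-f_{t+1}(x)\big\|^2. \tag{1}
$$

For $\epsilon\le\eta$, their argument gives

$$
\mathrm{Err}(f)\le\sqrt{T\mathcal L(f)}. \tag{2}
$$

**Gaussian Data.** Our sharp results use the following setting.

**Assumption 1.** *We have $d\ge2$ and $q=\mathcal N(0,\Sigma)$, where $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, $1=\lambda_1\ge\dots\ge\lambda_d=\lambda$ and $0<\lambda<1$. Moreover, $\bar\alpha_t\le1/2$ for $t\ge t_0:=\lceil T/2\rceil$.*

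In this case $f_t^*(x)=A_tx$ with $A_t=\Sigma^{1/2}(\bar\alpha_t\Sigma+(1-\bar\alpha_t)I)^{-1/2}$. Thus $\|A_t\|=1$ and $A_te_1=e_1$. Writing $\beta_t=(A_t)_{dd}^2$ and $\kappa=(1-\lambda)/(1+\lambda)$, we have

$$
\lambda\le\beta_t\le1-\kappa\qquad(t\ge t_0). \tag{3}
$$

Since $\|A_t\|=1$, each step of ordinary distillation adds at most $\epsilon$ to $\sup\|f_t-f_t^*\|$. Its error is therefore at most $T\epsilon$.

## 4 The Error of Adversarial Distillation

In this section, we first sharpen (2) and then show that the sharpened rate is attained.

### 4.1 How Much Can the Bound Be Improved?

Most of the loss (1) is caused by the size of the ball and says nothing about the student's accuracy. The following theorem removes this part.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Suppose that Assumption 1 holds, $0<\epsilon\le\eta/2$, and $T\eta\sqrt{\log(\eta/\epsilon)}\le c$. For every $\epsilon$-accurate teacher:*

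1. *every model satisfies $\sqrt{T\mathcal L(f)}\ge T\eta/3$;*
2. *every model with $\mathcal L(f)\le\mathcal L(f^*)+T\epsilon\eta$ satisfies $\mathrm{Err}(f)\le CT\sqrt{\epsilon\eta}$.*

The proof is in Appendix A.1. The bound (2) tests the maximum in (1) at one point. We test it at two opposite points, so that the large linear terms nearly cancel. This idea also applies beyond Gaussian data.

**Assumption 2.** *For some $\Lambda$ and all $t$:*

- *$q$ has a positive $C^1$ density, $\|\nabla\log q(x)\|\le\Lambda(1+\|x\|)$, and $\mathbb E e^{\|x_0\|^2/\Lambda}\le\Lambda$;*
- *$f_t^*$ is a $C^2$ diffeomorphism of $\mathbb R^d$, and the first two derivatives of $f_t^*$ and its inverse are bounded by $\Lambda$;*
- *there is a $C^1$ unit vector field $n_t$ with $\|\nabla n_t\|\le\Lambda$ and $\|\nabla f_t^*\,n_t\|=\|\nabla f_t^*\|_{\rm op}$ everywhere.*

**Proposition 1.** *Under Assumption 2, there are $c,C>0$ depending only on $d$ and $\Lambda$ such that the following holds. If $\epsilon\le\eta/2$, $T\eta\le c$, the teacher is $\epsilon$-accurate, and $\mathcal L(f)\le\mathcal L(f^*)+T\epsilon\eta$, then*

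$$
\mathrm{Err}(f)\le C\big(T\sqrt{\epsilon\eta}+T\eta^{3/2}+(T\eta)^2\big).
$$

The proof is in Appendix A.2.

### 4.2 A Matching Lower Bound

Call a teacher an *$\epsilon$-wave* if

$$
\hat\Phi_t(x)=\Phi_t(x)+a_t\sin(k_t\langle x,e_d\rangle+\theta_t)\,e_1,\qquad |a_t|\le\epsilon,\quad |a_tk_t|\le\sqrt{\epsilon/\eta}.
$$

Its error is analytic, bounded by $\epsilon$, and has Lipschitz constant at most $\sqrt{\epsilon/\eta}$.

**Theorem 2.** *Under Assumption 1, there are $c_\lambda,T_\lambda>0$ depending only on $\lambda$ such that the following holds. Let $T\ge T_\lambda$, $0<\epsilon\le\eta/2$, and $T\eta\sqrt{\log(\eta/\epsilon)}\le c_\lambda$. Then there is an $\epsilon$-wave for which every model with $\mathcal L(f)\le\inf\mathcal L+c_\lambda T\epsilon\eta$ satisfies*

$$
\mathrm{Err}(f)\ge\mathbb E\langle f_T(x_T),e_d\rangle\ge c_\lambda T\sqrt{\epsilon\eta}.
$$

The proof is in Appendix A.3, and the intuition is as follows. The adversary wants to move along $e_1$, where the student is most sensitive. A sideways move of length $v$ loses only about $v^2/\eta$ of its reach along $e_1$. A wave of height $\epsilon$ can therefore draw the adversary sideways by about $\sqrt{\epsilon\eta}$. When the wave travels, the adversary follows it, and the student lowers its loss by following too. The resulting bias lies along $e_d$, a coordinate in which the teacher makes no error.

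In the regime of Theorem 2, the comparison is as follows.

| Quantity | Order |
|---|---|
| Best value of the existing bound (2) | $\Theta(T\eta)$ |
| Worst-case error of near-minimizers of (1) | $\Theta(T\sqrt{\epsilon\eta})$ |
| Error without AT | at most $T\epsilon$ |

For example, take $\epsilon=T^{-2}$, the size of the local error of a first-order solver, and $\eta=c_\lambda/(T\sqrt{\log T})$. Ordinary distillation has error at most $T^{-1}$. The worst-case error of AT has order $T^{-1/2}(\log T)^{-1/4}$.

## 5 Adversarial Distillation under Stop-Gradient

In practice, no gradient passes through the target $f_t$ in (1). The population fixed point is then the model $f^{\rm sg}$ in which each $f_{t+1}$ is the best response to $f_t$:

$$
f^{\rm sg}_{t+1}(x)=\arg\min_{z}\max_{\|\delta\|\le\eta}\big\|f^{\rm sg}_t(\hat\Phi_t(x)+\delta)-z\big\|^2. \tag{4}
$$

This is the Chebyshev center of the image of a ball. The model $f^{\rm sg}$ need not minimize (1), so it requires a separate argument.

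**Theorem 3.** *Under Assumption 1, there are $c_\lambda,T_\lambda>0$ depending only on $\lambda$ such that, for all $T\ge T_\lambda$ and $0<\epsilon\le\eta$, some $\epsilon$-wave gives*

$$
\mathrm{Err}(f^{\rm sg})\ge c_\lambda T\sqrt{\epsilon\eta}.
$$

The proof is in Appendix B.1. In particular, fix $\eta$ and let $\epsilon=T^{-2}$. As $T\to\infty$, ordinary distillation converges to the data distribution, whereas the error of (4) can remain above $c_\lambda\sqrt\eta$.

The drift arises because the two ends of the adversary's range move sideways in the same direction. We can prevent this by averaging over a perturbation and its negative:

$$
f^{\rm sym}_{t+1}(x)=\arg\min_z\max_{\|\delta\|\le\eta}\frac12\sum_{\pm}\big\|f^{\rm sym}_t(\hat\Phi_t(x)\pm\delta)-z\big\|^2. \tag{5}
$$

The corresponding loss lies between $\mathcal L/2$ and $\mathcal L$, so it retains the guarantee (2) up to a factor $\sqrt2$.

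**Proposition 2.** *Suppose that every $f_t^*$ is $L_1$-Lipschitz and has an $L_2$-Lipschitz Jacobian. For every $\epsilon$-accurate teacher and every $\eta$,*

$$
\mathrm{Err}(f^{\rm sym})\le T(L_1\epsilon+L_2\eta^2/2).
$$

*Under Assumption 1, the right-hand side can be taken to be $T\epsilon$.*

The proof is in Appendix B.2.

## 6 Conclusion

For the Gaussian data of Assumption 1, in the regime of Theorem 2, near-minimizers of the adversarial distillation loss have worst-case error $\Theta(T\sqrt{\epsilon\eta})$. No further analysis of this objective can therefore recover the rate $T\epsilon$ of ordinary distillation when $\epsilon\ll\eta$.

For the stop-gradient fixed point we proved only the lower bound, and a matching upper bound remains open. Our constants are not optimized. We also do not analyze finite networks trained with a few ascent steps, so the results do not contradict the empirical gains reported by Wang et al. (2025). They show that those gains cannot be explained by a general worst-case robustness of the objective to teacher error.

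## A Proofs in Section 4

We work in data coordinates. Put $F_t=f_t\circ(f_t^*)^{-1}$ and $u_t=F_t-\mathrm{id}$, so that $u_0=0$. Expectations and $L^p$ norms are taken under $\xi\sim q$. Clearly $\mathrm{Err}(f)\le\mathbb E\|u_T\|$.

Let $x=(f_{t+1}^*)^{-1}(\xi)$. We call $\xi'$ *reachable from $\xi$ at step $t$* if $\xi'=f_t^*(\hat\Phi_t(x)+\delta)$ for some $\|\delta\|\le\eta$. Then $\mathcal L(f)=\sum_t\mathbb E r_t^2$, where

$$
r_t(\xi)=\max_{\xi'\text{ reachable}}\|\xi'-\xi+u_t(\xi')-u_{t+1}(\xi)\|. \tag{6}
$$

For $\epsilon\le\eta$, each point is reachable from itself. As in the proof of (2), this gives

$$
\|u_t\|_{L^2}\le\sum_{k<t}\|r_k\|_{L^2}\le\sqrt{T\mathcal L(f)}. \tag{7}
$$

Under Assumption 1, the reachable points are $\xi+A_t(\hat\Phi_t(x)-\Phi_t(x)+\delta)$.

### A.1 Proof of Theorem 1

Let $w_t$ be the first coordinate of $u_t$, and define

$$
s=T\eta,\qquad h=\eta-\epsilon,\qquad R=6\sqrt{\log(\eta/\epsilon)},\qquad \varrho=|\xi_1|+|\xi_d|,
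$$

$$
\omega=(1+\varrho)e^{s\varrho},\qquad M=\max_t\mathbb E[|w_t|\omega],\qquad \Delta_t^\pm(\xi)=u_t(\xi\pm he_1)-u_{t+1}(\xi).
$$

We have $R\ge1$, and we take $c$ small enough that $sR\le6c\le1$. In this subsection, $C$ denotes absolute constants.

**Lemma 1.** *In the setting of Theorem 1, suppose that $\mathcal L(f)\le Th^2+5T\epsilon\eta$. Then*

$$
M\le CRT\epsilon,\qquad \sum_t\mathbb E\|\Delta_t^+\|^2\le CT\epsilon\eta,\qquad \mathcal L(f)\ge Th^2(1-2M).
$$

*Proof.* By (7), $\|u_t\|_{L^2}\le2s$, so $M$ is finite. Set

$$
D_t=\frac{w_t(\xi+he_1)-w_t(\xi-he_1)}2,\qquad N_t=w_{t+1}(\xi)-\frac{w_t(\xi+he_1)+w_t(\xi-he_1)}2.
$$

Both points $\xi\pm he_1$ are reachable, so

$$
r_t^2\ge h^2+2h(D_t\mp N_t)+\|\Delta_t^\pm\|^2. \tag{8}
$$

A Gaussian change of variables gives

$$
|\mathbb ED_t|=\big|\mathbb E[w_te^{-h^2/2}\sinh(h\xi_1)]\big|\le hM.
$$

Averaging the two inequalities (8) and summing over $t$ proves the third claim. It also gives

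$$
\frac12\sum_t\mathbb E\|\Delta_t^+\|^2\le5T\epsilon\eta+2T\eta^2M. \tag{9}
$$

If we instead choose the sign in (8) that produces $|N_t|$, and use $2h\ge\eta$, we obtain

$$
\sum_t\mathbb E|N_t|\le5T\epsilon+sM. \tag{10}
$$

Unrolling the definition of $N_t$ expresses $w_t(\xi)$ as a sum over $k<t$ of averages of $N_k(\xi+\zeta e_1)$, with $|\zeta|\le s$. On $\{\varrho\le R\}$ we have $q(\xi)\le e^{sR+s^2/2}q(\xi+\zeta e_1)$ and $\omega\le CR$. Hence

$$
\mathbb E[|w_t|\omega\mathbf 1_{\varrho\le R}]\le CR\sum_k\mathbb E|N_k|.
$$

Also, $\mathbb P(\varrho>R)\le4e^{-R^2/8}$. Hölder's inequality therefore gives

$$
\mathbb E[|w_t|\omega\mathbf 1_{\varrho>R}]\le2s\,\|\omega\|_{L^4}\,\mathbb P(\varrho>R)^{1/4}\le Cs\epsilon/\eta=CT\epsilon.
$$

Together with (10), these bounds yield $M\le CRT\epsilon+CRsM$. For small $c$ the last term can be absorbed, which proves the first claim. The second claim follows from (9) and $Rs\le1$. ∎

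*Proof of Theorem 1.* For small $c$, Lemma 1 gives $M\le1/8$ whenever its hypothesis holds. Thus every model, whether or not it satisfies that hypothesis, has $\mathcal L(f)\ge\frac34Th^2\ge T\eta^2/9$. This proves part 1.

Since $\mathcal L(f^*)\le T(\eta+\epsilon)^2=Th^2+4T\epsilon\eta$, Lemma 1 applies to the models in part 2. Telescoping gives

$$
u_T(\xi)=-\sum_{t<T}\Delta_t^+\big(\xi+(T-1-t)he_1\big).
$$

The density ratio of a shift by at most $s$ along $e_1$ has $L^2$ norm at most $e^{s^2/2}$. By Cauchy–Schwarz,

$$
\mathbb E\|u_T\|\le C\sum_t\|\Delta_t^+\|_{L^2}\le CT\sqrt{\epsilon\eta}.\qquad∎
$$

### A.2 Proof of Proposition 1

Here constants depend on $d$ and $\Lambda$. Let $V_t=(\nabla f_t^*\,n_t)\circ(f_t^*)^{-1}$, which is bounded and has a bounded derivative. Take $h=\eta-\epsilon-C_1\eta^2$ with $C_1$ large. For small $c$ we have $h>0$. By Taylor's formula, both points $S_t^\pm(\xi)=\xi\pm hV_t(\xi)$ are reachable, and

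$$
\mathcal L(f^*)\le\sum_t\mathbb E\big((\eta+\epsilon)\|V_t\|+C\eta^2\big)^2\le h^2\sum_t\mathbb E\|V_t\|^2+CT(\epsilon\eta+\eta^3).
$$

Put $\Delta_t=u_t\circ S_t^+-u_{t+1}$ and $U=\sum_t\|\Delta_t\|_{L^2}$. By (6), $U$ is finite. Averaging over the two reachable points gives

$$
r_t^2\ge h^2\|V_t\|^2+h\langle V_t,u_t\circ S_t^+-u_t\circ S_t^-\rangle+\tfrac12\|\Delta_t\|^2. \tag{11}
$$

A composition of $n\le T$ of the maps $S_t^\pm$ is a diffeomorphism whose displacement and log-Jacobian are bounded by $Cn\eta$. It therefore carries $q$ to $\rho q$, where $|\log\rho|\le Cn\eta(1+\|\xi\|)$.

Apply this with $n=1$, and compare each term below with $\mathbb E\langle V_t,u_t\rangle$. We get

$$
\big|\mathbb E\langle V_t,u_t\circ S_t^+-u_t\circ S_t^-\rangle\big|\le C\eta\,\mathbb E[\|u_t\|e^{\|\xi\|}].
$$

Next, unroll $u_{t+1}=u_t\circ S_t^+-\Delta_t$ and apply the same fact to each composition. This gives

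$$
\mathbb E[\|u_t\|e^{\|\xi\|}]\le C\sum_{k<t}\mathbb E[\|\Delta_k\|e^{C\|\xi\|}]\le CU.
$$

Summing (11) now yields

$$
\frac{U^2}{2T}\le CT(\epsilon\eta+\eta^3)+CT\eta^2U.
$$

Solving for $U$ and using $\mathrm{Err}(f)\le CU$ proves the proposition. ∎

### A.3 Proof of Theorem 2

We construct a drifting model with small loss. We then prove a nearly equal lower bound on the loss of any model, with a remainder that penalizes deviation from the drift.

Here $C$ depends only on $\lambda$. We choose $K=K(\lambda)$ large at the end, and take $T_\lambda=K^5$ and $c_\lambda\le\min(c,K^{-5})$. In particular, Lemma 1 applies to the model $f$ in the theorem.

**Step 1: the teacher.** Write $y=\xi_d$, and set

$$
j=K^{-2}\sqrt{\epsilon/\eta},\qquad \ell=Kj\eta,\qquad a=j\ell=K^{-3}\epsilon,\qquad \mathcal I=\{t_0,\dots,T-2\}.
$$

Let $v_t=\beta_tj\eta$ for $t\in\mathcal I$ and $v_t=0$ otherwise. Put $m_t=\sum_{k<t}v_k$. The teacher's error at step $t$ is $\psi_te_1$, where

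$$
\psi_t=a\sin\big(\pi(y+m_{t+1})/\ell\big)\,\mathbf 1_{t\in\mathcal I}.
$$

Since $y=\sqrt{\beta_{t+1}}\langle x,e_d\rangle$ and $\pi a/\ell=\pi j$, this is an $\epsilon$-wave. The reachable points are $\xi+\psi_te_1+A_t\delta$. Define

$$
\sigma(\theta)=(-1)^{\lfloor\theta/\ell\rfloor},\qquad B=T\eta^2+\sum_{t\in\mathcal I}\big(2\eta\,\mathbb E|\psi_t|-\beta_tj^2\eta^2\big).
$$

**Step 2: a drifting model.** Let $\phi(\theta)=j\int_0^\theta\sigma$, a triangle wave with values in $[0,a]$. Consider the model whose data-coordinate form is

$$
G_t(\xi)=\xi+m_te_d+\phi(y+m_t)\,\mathbf 1_{t_0\le t<T}\,e_1.
$$

For this model, $r_t=\eta$ when $t<t_0-1$, and $r_t\le\eta+a$ when $t\in\{t_0-1,T-1\}$.

For $t\in\mathcal I$ and $\|\delta\|\le\eta$, put

$$
\theta=y+m_{t+1},\qquad z=\sqrt{\beta_t}\,\delta_d-v_t,\qquad p=\psi_t+\phi(\theta+z)-\phi(\theta).
$$

The vector in (6) has first coordinate $\delta_1+p$ and last coordinate $z$. Its other coordinates are those of $A_t\delta$. We have $|p|\le2a$ and

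$$
\delta_d^2=z^2/\beta_t+2j\eta z+\beta_tj^2\eta^2.
$$

By (3), the squared norm of the vector is therefore at most

$$
\eta^2-\beta_tj^2\eta^2+4a^2+Z,\qquad Z=2\eta(|p|-jz)-\kappa z^2.
$$

Since $|p|\le|\psi_t|+j|z|$, we always have

$$
Z\le2\eta|\psi_t|+4j\eta|z|-\kappa z^2\le2\eta|\psi_t|+4j^2\eta^2/\kappa. \tag{12}
$$

Let $z_0=4j\eta/\kappa$. If $\mathrm{dist}(\theta,\ell\mathbb Z)\ge z_0$, we claim that $Z\le2\eta|\psi_t|$ for all $z$. For $|z|\ge z_0$, this follows from the first inequality in (12). For $|z|<z_0$, we have $p=\sigma(\theta)(|\psi_t|+jz)$ and $|\psi_t|\ge2az_0/\ell=2jz_0$. Hence $|p|-jz=|\psi_t|$, which proves the claim.

As $\theta$ is Gaussian with variance $\lambda$ and $\ell\le1$, the event $\mathrm{dist}(\theta,\ell\mathbb Z)<z_0$ has probability at most $Cz_0/\ell\le C/K$. On that event we use (12). Finally, $a^2\le j^2\eta^2/K^2$ and $\eta a=Kj^2\eta^2$. Summing over $t$ gives

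$$
\inf\mathcal L\le B+Cj^2\eta^2(T/K+K). \tag{13}
$$

**Step 3: a lower bound on the loss.** Call $S(\xi)=\xi+g(y)e_1+ve_d$ a *shear of size $\tau$* if $g$ is measurable, $v$ is constant, and $|g|,|v|\le\tau$. Shears are bijections that preserve Lebesgue measure, and their sizes add under composition. A shear carries $q$ to $\rho q$, where $|\log\rho|\le(\tau\varrho+\tau^2)/\lambda$. Since $T\ge2/\lambda$ for large $K$, every $\varphi\in L^2$ satisfies

$$
|\mathbb E\varphi\circ S-\mathbb E\varphi|\le C\eta\,\mathbb E[|\varphi|\omega]\qquad(\tau\le2\eta), \tag{14}
$$

$$
\mathbb E|\varphi\circ S|\le C\|\varphi\|_{L^2}\qquad(\tau\le2s). \tag{15}
$$

Return to the model $f$, and define

$$
\sigma_t(\xi)=\sigma(y+m_t),\qquad J_t=\mathbb E[\sigma_tw_t],\qquad g_t=\langle u_t,e_d\rangle-m_t.
$$

For $t\le T-2$, put

$$
H_t=|\psi_t|+\sqrt{\eta^2-v_t^2/\beta_t},\qquad S_t(\xi)=\xi+\sigma_{t+1}H_te_1+v_te_d.
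$$

The point $S_t(\xi)$ is reachable because $\psi_t=\sigma_{t+1}|\psi_t|$. The map $S_t$ is a shear of size $2\eta$, and $\sigma_t\circ S_t=\sigma_{t+1}$.

Evaluate the vector in (6) at $\xi'=S_t(\xi)$. Its last coordinate is $\Gamma_t:=g_t\circ S_t-g_{t+1}$. Its first coordinate, multiplied by $\sigma_{t+1}$, is

$$
H_t+(\sigma_tw_t)\circ S_t-\sigma_{t+1}w_{t+1}.
$$

Use $X^2\ge2\eta X-\eta^2$, the inequality $\sqrt{1-x}\ge1-x/2-x^2/2$ on $[0,1]$, and (14). We obtain

$$
\begin{aligned}
\mathbb Er_t^2\ge{}&\eta^2+2\eta\,\mathbb E|\psi_t|-(\beta_tj^2+j^4)\eta^2\mathbf 1_{t\in\mathcal I}\\
&+2\eta(J_t-J_{t+1})+\mathbb E\Gamma_t^2-C\eta^2M.
\end{aligned} \tag{16}
$$

Since $J_0=0$, the terms containing $J_t$ sum to $-2\eta J_{T-1}$. The last step cancels this quantity. Let $H=\sqrt{\eta^2-\ell^2/\lambda}$, which is real for large $K$. At step $T-1$, both points

$$
\xi^+=\xi+\sigma_{T-1}He_1,\qquad \xi^-=\xi-\sigma_{T-1}He_1+\ell e_d
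$$

are reachable, and $\sigma_{T-1}(\xi^\pm)=\pm\sigma_{T-1}(\xi)$. Subtracting the first coordinates of the two vectors in (6) gives

$$
2r_{T-1}\ge2H+(\sigma_{T-1}w_{T-1})(\xi^+)+(\sigma_{T-1}w_{T-1})(\xi^-).
$$

By (14), $\mathbb Er_{T-1}\ge H+J_{T-1}-C\eta M$. Hence

$$
\mathbb Er_{T-1}^2\ge\eta^2+2\eta J_{T-1}-C\ell^2-C\eta^2M.
$$

Adding this to the sum of (16) gives

$$
\mathcal L(f)\ge B+\sum_{t\le T-2}\mathbb E\Gamma_t^2-Tj^4\eta^2-CK^2j^2\eta^2-CT\eta^2M. \tag{17}
$$

**Step 4: every near-minimizer drifts.** By Lemma 1, $T\eta^2M\le Cc_\lambda T\epsilon\eta$. Also $\epsilon\eta=K^4j^2\eta^2$. Comparing (13) with (17), we find

$$
\sum_{t\le T-2}\mathbb E\Gamma_t^2\le CTj^2\eta^2\Big(\frac1K+\frac{K^2}T+c_\lambda K^4\Big)\le\frac{CTj^2\eta^2}K.
$$

We have $g_0=0$ and $g_{t+1}=g_t\circ S_t-\Gamma_t$ for $t\le T-2$. Since $m_T=m_{T-1}$, we also have

$$
g_T(\xi)=g_{T-1}(\xi+he_1)-\langle\Delta_{T-1}^+(\xi),e_d\rangle.
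$$

Unroll these identities and apply (15) and Lemma 1. Using $T\ge K^5$, we get

$$
\mathbb E|g_T|\le C\sqrt{T\epsilon\eta}+C\sum_t\|\Gamma_t\|_{L^2}\le\frac{CTj\eta}{\sqrt K}.
$$

On the other hand, $m_T\ge\lambda Tj\eta/4$. For large $K$ it follows that

$$
\mathbb E\langle f_T(x_T),e_d\rangle=m_T+\mathbb Eg_T\ge\frac{\lambda}{8K^2}\,T\sqrt{\epsilon\eta}.
$$

The data have mean zero, and the Wasserstein 1-distance is at least the distance between the means. This proves the theorem. ∎

## B Proofs in Section 5

### B.1 Proof of Theorem 3

We use the following standard facts. A compact set $\mathcal K$ in Euclidean space has a unique smallest enclosing ball, with center $z_*$ and radius $r$. The center depends continuously on $\mathcal K$ in the Hausdorff metric. It is a convex combination of *contact points*, meaning points of $\mathcal K$ at distance $r$ from $z_*$. Consequently,

$$
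\max_{x\in\mathcal K}\|x-z\|^2\ge r^2+\|z-z_*\|^2\qquad\text{for all }z. \tag{18}
$$

For Gaussian data the maps $\Phi_t$ are linear, so we may rescale lengths in (4) and assume $\eta=1$. Given $K$ and $\ell$, set

$$
a=K\ell^2,\qquad \nu=\kappa\ell/12,\qquad P=26/(\lambda\kappa^2).
$$

Call a pair of continuous functions $\psi,\gamma:\mathbb R\to\mathbb R$ *admissible* if, for all $y$,

$$
\psi(y+\ell)=-\psi(y),\qquad |\psi(y)-a\cos(\pi y/\ell)|\le P\ell^2,
$$

$$
\gamma(y+\ell)=\gamma(y)+\ell,\qquad |\gamma(y)-y|\le2\ell,
$$

and $\gamma([-\nu,\nu])\subset[-\nu,\nu]$. For $\beta\in[\lambda,1-\kappa]$, put $b(x)=\sqrt{1-x^2/\beta}$. Let $(\mu(y),\chi(y))$ be the center of the planar set

$$
\mathcal K_y=\big\{(\psi(y')+u,\gamma(y')):|y'-y|\le\sqrt\beta,\ |u|\le b(y'-y)\big\}.
$$

The next lemma shows that one adversarial step pulls nearby inputs toward a zero of the wave.

**Lemma 2.** *There are $K\ge1$ and $0<a_0\le1/(\pi^2K)$, depending only on $\lambda$, such that the following holds for $a\le a_0$ and every admissible pair. The functions $\mu$ and $\chi$ are continuous, and*

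$$
\mu(y+\ell)=-\mu(y),\qquad \chi(y+\ell)=\chi(y)+\ell,\qquad |\mu(y)|\le P\ell^2,\qquad |\chi(y)-y|\le4\ell/3.
$$

*Moreover, $|y-\ell/2|\le2\nu$ implies $|\chi(y)-\ell/2|\le\nu$.*

*Proof.* The set $\mathcal K_y$ depends continuously on $y$, and $\mathcal K_{y+\ell}$ is its image under $(X,Y)\mapsto(-X,Y+\ell)$. This proves continuity and the two identities.

Fix $y$, write $(\mu,\chi)$ for the center, and let $r$ be the radius. Then $r^2=\max Q$, where

$$
Q(y')=\big(b(y'-y)+|\psi(y')-\mu|\big)^2+(\gamma(y')-\chi)^2.
$$

Constants in $O(\cdot)$ below depend only on $\lambda$, and not on $K$. We first take $K$ large and then $a_0$ small.

**Contacts lie near crests and troughs.** Two consecutive points of $\ell\mathbb Z$ lie within $\ell$ of $y$. Testing them gives

$$
r\ge1+a+|\mu|-O(\ell^2). \tag{19}
$$

For $e\ge0$ we have $(b(x)+e)^2\le(1+e)^2-x^2/\beta$. Moreover,

$$
-x^2/\beta+(|x|+O(\ell))^2\le-\kappa x^2/2+O(\ell^2).
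$$

Thus every point of $\mathcal K_y$ has squared distance at most $(1+a)^2+O(\ell^2)$ from $(0,y)$. By (18) and (19), $\mu=O(\ell^2)$ and $\chi-y=O(\ell)$.

If $y'$ is the parameter of a contact point, the same inequalities give

$$
(1+a)^2-O(\ell^2)\le Q(y')\le\big(1+a|\cos(\pi y'/\ell)|\big)^2-\frac\kappa2(y'-y)^2+O(\ell^2).
$$

Therefore $y'-y=O(\ell)$ and $1-|\cos(\pi y'/\ell)|=O(1/K)$. For large $K$, each contact point thus has an integer *index* $k$ such that

$$
|y'-k\ell|\le\nu,\qquad |\gamma(y')-k\ell|\le\nu,\qquad \mathrm{sign}(\psi(y')-\mu)=(-1)^k.
$$

Contacts of even index lie strictly to the right of the center, and those of odd index lie strictly to its left. Both parities occur, because the center is in their convex hull.

**The second coordinate.** Compare a contact parameter $y'$ with $y'\pm2\ell$. The value of $\psi$ is unchanged, so

$$
0\ge Q(y'\pm2\ell)-Q(y')=-\frac{4\ell^2\pm4\ell(y'-y)}\beta+4\ell^2\pm4\ell(\gamma(y')-\chi)+O(a\ell^2).
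$$

It follows that

$$
|(y'-y)-\beta(\gamma(y')-\chi)|\le(1-\beta)\ell+O(a\ell).
$$

For small $a_0$, every contact index therefore satisfies

$$
|(1-\beta)(k\ell-\chi)+\chi-y|\le(1-\beta)\ell+3\nu. \tag{20}
$$

Average (20) using weights that express the center as a convex combination of contacts. The average of $k\ell-\chi$ has absolute value at most $\nu$. Hence $|\chi-y|\le\ell+4\nu\le4\ell/3$.

Substituting this in (20) gives $|k\ell-\chi|\le3\ell/\kappa$. Every contact thus satisfies $|\gamma(y')-\chi|\le4\ell/\kappa$ and $|y'-y|\le5\ell/\kappa$.

**The first coordinate.** Take a contact and let $\varsigma=(-1)^k$. Since $\sqrt{X^2+Y^2}\le X+Y^2$ for $X\ge1/2$,

$$
r\le1+\varsigma\psi(y')-\varsigma\mu+16\ell^2/\kappa^2.
$$

Testing $y'+\ell$, where $\psi$ has the opposite value, gives

$$
r\ge1+\varsigma\psi(y')+\varsigma\mu-36\ell^2/(\lambda\kappa^2).
$$

Hence $\varsigma\mu\le P\ell^2$. Both signs occur, so $|\mu|\le P\ell^2$.

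**Attraction to the zero.** Let $|y-\ell/2|\le2\nu$, and suppose that $\chi<\ell/2-\nu$. A contact with $k\le-1$ would give, by (20),

$$
y\le\beta\chi+3\nu\le\ell/2-3\nu,
$$

which is impossible. So all indices are nonnegative.

Write a contact point minus the center as $(X,Y)$. Even contacts have $X>0$ and $Y>-\ell/2$. Odd contacts have $X<0$ and $Y>\ell/2$. All these vectors have length $r$, so their angles lie in $(-\alpha,\pi-\alpha)$, where $\alpha=\arcsin(\ell/(2r))$. They lie in an open half-plane through the origin, although their convex hull contains the origin. This is a contradiction.

Suppose instead that $\chi>\ell/2+\nu$. A contact with $k\ge2$ would give

$$
y\ge(1-\beta)\ell+\beta\chi-3\nu\ge\ell/2+3\nu.
$$

So all indices are at most $1$. Even contacts now have $Y<-\ell/2$, and odd contacts have $Y<\ell/2$. The same half-plane argument applies to the negated vectors. ∎

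*Proof of Theorem 3.* In the units $\eta=1$, take $a=a_0\epsilon$ and $\ell=\sqrt{a/K}$. Put $y_t=(t-t_0)(\ell/2-\nu)$. For $t_0\le t\le T$, let the teacher's error at step $t-1$ be

$$
a\cos\big(\pi(\xi_d-y_t)/\ell\big)\,e_1.
$$

Let all earlier steps be exact. Since $\pi a/\ell=\pi\sqrt{Ka_0\epsilon}\le\sqrt\epsilon$, this is an $\epsilon$-wave.

We claim that, for $t\ge t_0$, the fixed point has the data-coordinate form

$$
F_t(\xi)=\Big(\xi_1+\psi_t(\xi_d-y_t),\ \xi_2,\dots,\xi_{d-1},\ (t-t_0)\frac\ell2+\gamma_t(\xi_d-y_t)\Big), \tag{21}
$$

where $(\psi_t,\gamma_t)$ is admissible.

For $t<t_0$ we have $F_t=\mathrm{id}$, since the Chebyshev center of an ellipsoid is its center of symmetry. Thus (21) holds at $t_0$, with $\psi_{t_0}(y)=a\cos(\pi y/\ell)$ and $\gamma_{t_0}(y)=y$.

Assume that (21) holds at time $t$. By reflection symmetry and uniqueness, the center in (4) leaves coordinates $2,\dots,d-1$ unchanged. Since $A_te_1=e_1$ and $\|A_t\|=1$, the greatest distance from such a center, for fixed $\delta_d$, is attained with $\delta_2=\dots=\delta_{d-1}=0$. The remaining problem is a translate of the one in Lemma 2, with $\beta=\beta_t$. Hence (21) holds at time $t+1$, with

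$$
\psi_{t+1}(y)=a\cos(\pi y/\ell)+\mu(y+\ell/2-\nu),\qquad \gamma_{t+1}(y)=\chi(y+\ell/2-\nu)-\ell/2.
$$

Lemma 2 shows that this pair is admissible. In particular, $|\gamma_{t+1}(y)-y|\le4\ell/3+\nu\le2\ell$. If $|y|\le\nu$, the argument of $\chi$ is within $2\nu$ of $\ell/2$, so $|\gamma_{t+1}(y)|\le\nu$. This proves the claim.

At time $T$, (21) gives, for every $\xi$,

$$
\langle F_T(\xi)-\xi,e_d\rangle\ge(T-t_0)\nu-2\ell.
$$

For $T\ge T_\lambda$, the right-hand side is at least $\kappa T\ell/48$. In the original units, $\ell=\sqrt{a_0\epsilon\eta/K}$. Comparing means proves the theorem. ∎

### B.2 Proof of Proposition 2

Write $f=f^{\rm sym}$ and $x'=\hat\Phi_t(x)$, and put

$$
m(\delta)=\tfrac12\big(f_t(x'+\delta)+f_t(x'-\delta)\big).
$$

The quantity maximized in (5) equals $\|z-m(\delta)\|^2$ plus a term independent of $z$. Its maximum is strictly convex in $z$, and does not increase when $z$ is projected onto the convex hull of the points $m(\delta)$. The unique minimizer therefore lies in this hull.

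Let $E_t=\sup\|f_t-f_t^*\|$. In Taylor's formula the linear terms for $\delta$ and $-\delta$ cancel, so

$$
\|m(\delta)-f_t^*(x')\|\le E_t+L_2\eta^2/2.
$$

Also, $\|f_t^*(x')-f_{t+1}^*(x)\|\le L_1\epsilon$. Hence

$$
E_{t+1}\le E_t+L_1\epsilon+L_2\eta^2/2.
$$

The result follows from $E_0=0$ and $\mathrm{Err}(f)\le E_T$. Under Assumption 1, we may take $L_1=1$ and $L_2=0$. ∎
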